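# Thermodynamic Concentration beyond Peak Dissipation: An Optimal Joint Bound for Currents and Entropy Production, and Tail Bounds under Bounded Driving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider overdamped diffusions that obey a Poincaré inequality, and generalized currents with bounded local fluctuations. At every finite time we bound the probability that a current deviates from its mean while the entropy produced along the same path stays below a given level. The observed dissipation need only have a finite mean. The exponent is the best possible for all values of its parameters. It vanishes as the level is raised, so the spectral gap and the mean dissipation do not by themselves guarantee any exponential rate of concentration. If the nonconservative force is bounded, the restriction on the entropy production can be dropped. The thermodynamic concentration inequality of Bebon and Godec then holds with the peak dissipation rate replaced by the squared force, which can be arbitrarily smaller. This costs a factor of at most two and requires an initial density in $L^4$ instead of $L^2$. When the peak rate is finite and nonzero, we also obtain a strictly larger exponent than theirs with the same prefactor, and sub-Gaussian tails at all scales.

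---

Work, heat and particle transport in a driven mesoscopic system are measured as time averages $\overline J_t=t^{-1}\int_0^tU(X_s)\circ dX_s$ along a fluctuating path. Dissipation [1,2] and cycle affinities [3] limit how small the fluctuations of these generalized currents can be. An error bar requires a limit on how large they can be at the actual observation time.

Finite-time tail bounds for averages of a function of the state are classical [4–6] and now extend to weaker notions of a spectral gap [7,8]. For currents, upper bounds were found for jump processes [9] and for the variance in diffusions [10]. Tail bounds for diffusive currents are due to Bebon, Godec and Rohde [11]. From these, Bebon and Godec [12] derived the *thermodynamic concentration inequality*

$$
\mathbb P^\nu(\overline J_t-m\ge a)\le N_\nu\,e^{-t\mathcal R(a;\mathcal C,\mathcal D)},\qquad
\mathcal C=2q\Big(1+\frac{\Sigma}{\lambda}\Big),\quad 
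\mathcal D=\frac{2\sqrt{q\Sigma_\infty}}{\lambda}. \tag{1}
$$

Here $m$ is the stationary mean, $\lambda$ the spectral gap, $q$ the largest local fluctuation of the observable, and $N_\nu$ a factor for the initial law. The mean and peak dissipation rates in the observed region are $\Sigma$ and $\Sigma_\infty$. The sub-gamma exponent $\mathcal R(a;\mathcal C,\mathcal D)$ is the solution $I\ge0$ of $a=\sqrt{2\mathcal CI}+\mathcal DI$.

The weak point of Eq. (1) is $\Sigma_\infty$. Evaluating it requires pointwise knowledge of the steady state. It is infinite for the driven Ornstein–Uhlenbeck process of Ref. [12] if the observable has full support. Even on a ring under a fixed force, one narrow barrier makes it arbitrarily large (App. B). Since the variance is controlled by $\Sigma$ without $\Sigma_\infty$ [10], we ask what the tails really require.

We show that $\Sigma_\infty$ can be traded for the entropy production rate $\overline S_t$ *of the observed trajectory*,

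$$
\mathbb P^\nu\big(\overline J_t-m\ge a,\ \overline S_t\le\sigma\big)\le N_\nu\,e^{-t\mathcal I(a,\sigma)}. \tag{2}
$$

This needs $\lambda>0$ and finite $q$ and $\Sigma$. We determine the largest exponent $\mathcal I$ that depends on these three parameters alone. If the nonconservative force is bounded by $\mathcal A$, the same estimate gives an unconditional inequality with $\mathcal A^2$ in place of $\Sigma_\infty$.

Equation (2) has the form of a self-normalized inequality, as known for martingales [13,14] and for Markov chains under a drift condition [15]. Here the entropy production takes the role that the quadratic variation has for martingales.

*Setup.—* Let $X_t$ be a nonexplosive diffusion on $\mathbb R^d$, or on a smooth compact domain with periodic or conormally reflecting boundaries, with generator

$$\mathcal L=b\cdot\nabla+\nabla\cdot D\nabla .$$

The drift $b$ is locally Lipschitz. The matrix $D(x)$ is smooth, symmetric and positive definite, so multiplicative noise is allowed. The invariant law $d\mu=p_{\rm s}dx$ has a positive $C^1$ density. The local mean velocity is $v_{\rm s}=b-D\nabla\ln p_{\rm s}$, and $p_{\rm s}v_{\rm s}$ is divergence free with no flux through the boundary.

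We write $\langle\cdot\rangle$ for $\mu$-averages and $\|\cdot\|_p$ for $L^p(\mu)$ norms. For vector fields we put $(G,G')=G\cdot DG'$ and $|G|^2=(G,G)$. We assume the Poincaré inequality

$$\lambda\,\mathrm{Var}_\mu(f)\le\mathcal E(f)\equiv\langle|\nabla f|^2\rangle \tag{3}$$

with $\lambda>0$, for all locally Lipschitz $f\in L^2(\mu)$. The initial law satisfies $\nu\ll\mu$, and $N_\nu=\|d\nu/d\mu\|_2$.

Put $J_t(G)=\int_0^tG(X_s)\circ dX_s$. This integral extends by continuity to locally bounded measurable fields (Sec. S1). The observable $U$ is measurable and vanishes outside a Borel set $O$, the observed region. We set

$$\overline J_t=J_t(U)/t,\qquad m=\langle v_{\rm s}\cdot U\rangle,\qquad q=\big\||U|^2\big\|_\infty\in(0,\infty).$$

The observed thermodynamic force is $H=\mathbb 1_OD^{-1}v_{\rm s}$, and

$$\overline S_t=J_t(H)/t,\qquad \Sigma=\langle|H|^2\rangle,\qquad \Sigma_\infty=\big\||H|^2\big\|_\infty .$$

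For $O=\{U\ne0\}$, $\Sigma$ and $\Sigma_\infty$ are the observed rates of Ref. [12]. If $O$ is the whole space, $t\overline S_t$ is the total stochastic entropy production in the steady state [16].

We assume $0<\Sigma<\infty$ and allow $\Sigma_\infty=\infty$. For $\Sigma=0$ the bound (1) is already Gaussian. Left tails follow throughout from $U\to-U$.

*Joint concentration inequality.—* For $\xi\ge0$, $0<c<1$ and $\beta>0$ define

$$
\Psi(\xi,c,\beta)=\beta\Sigma+\max\{\Psi_0,\Psi_1-\lambda\},\qquad
\Psi_0=\frac{\xi^2(\beta+c)}{\beta+c-c^2},\qquad
\Psi_1=\frac{\xi^2}{4}\Big(\frac1\beta+\frac1{c-c^2}\Big), \tag{4}
$$

$$
\mathcal I(a,\sigma)=\sup_{\xi,c,\beta}\Big[\frac{\xi a}{\sqrt q}-c\sigma-\Psi(\xi,c,\beta)\Big]. \tag{5}
$$

**Theorem 1.** *In the above setting, for all $t>0$, $k\ge0$, $0<c<1$ and $\beta>0$,*

$$\mathbb E^\nu\, e^{t[k(\overline J_t-m)-c\overline S_t]}\le N_\nu\,e^{t\Psi(k\sqrt q,c,\beta)}. \tag{6}$$

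*Hence Eq. (2) holds for all $a>0$ and $\sigma\ge0$. For any $I>0$, one has $\mathcal I(a,\sigma)\ge I$ whenever*

$$\frac{a^2}{q}\ge4I+B\min\Big\{\frac I\lambda,2\Big\},\qquad B=\sigma+\Sigma+2\sqrt{\Sigma(\sigma+I)}. \tag{7}$$

*In particular, $\mathcal I(a,\sigma)\ge\mathcal R(a;\mathcal C_\sigma,\mathcal D_0)$ with*

$$\mathcal C_\sigma=2q\Big[1+\frac{(\sqrt\sigma+\sqrt\Sigma)^2}{4\lambda}\Big],\qquad \mathcal D_0=\frac{\sqrt{q\Sigma}}{2\lambda}. \tag{8}$$

By ergodicity, the restriction $\overline S_t\le\sigma$ excludes only atypical long paths if $\sigma>\Sigma$. As $\sigma\downarrow\Sigma$, the constant $\mathcal C_\sigma$ tends to $\mathcal C$. The scale $\mathcal D_0$ is smaller than $\mathcal D$ by the factor $4\sqrt{\Sigma_\infty/\Sigma}$. For the Ornstein–Uhlenbeck process, Theorem 1 covers every bounded observable, whatever its support.

*Optimality.—* The exponent (5) cannot be raised at any deviation or any level.

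**Theorem 2.** *Let $q,\lambda,\Sigma,a,\sigma,\varepsilon$ be positive numbers, and define $\mathcal I$ by Eq. (5). There is a diffusion on a compact two-dimensional cylinder with smooth drift, unit diffusion matrix, spectral gap at least $\lambda$ and total mean dissipation rate at most $\Sigma$, together with a constant observable with $|U|^2=q$, such that*

$$\liminf_{t\to\infty}\frac1t\ln\mathbb P^\mu\big(\overline J_t-m\ge a,\ \overline S_t\le\sigma\big)\ge-\mathcal I(a,\sigma)-\varepsilon .$$

*Moreover, $\mathcal I(a,\sigma)\le\lambda a^2/(q\sigma)$ for $\sigma\ge a^2/q$.*

Letting $\sigma\to\infty$ shows that $\mathbb P^\mu(\overline J_t-m\ge a)$ admits no positive exponential rate that depends only on $a,q,\lambda,\Sigma$. An unconditional bound therefore needs further information. We now show that much less than $\Sigma_\infty$ is enough.

*Affinity concentration inequality.—* Suppose that, almost everywhere,

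$$H=F+\nabla\phi,\qquad |F|\le\mathcal A\,\mathbb 1_O, \tag{9}$$

with $\phi$ locally Lipschitz and $\mathcal A<\infty$. If $\Sigma_\infty$ is finite, one may always take $\phi=0$ and $\mathcal A^2=\Sigma_\infty$.

The physically natural choice is different. Let $O$ be the whole space, and split the force as $D^{-1}b=F-\nabla V$ into a nonconservative and a potential part. Then Eq. (9) holds with $\phi=-V-\ln p_{\rm s}$ and $\mathcal A=\sup|F|$. This $\mathcal A$ bounds the affinity per unit length of every cycle, with length measured in the metric $D^{-1}$. It is fixed by the applied driving and requires no knowledge of $V$ or $p_{\rm s}$.

**Theorem 3.** *Assume in addition Eq. (9). Then $\Sigma\le\mathcal A^2$. For $a>0$ put*

$$\mathcal D_{\mathcal A}=\frac{2\mathcal A\sqrt q}{\lambda},\qquad I=\mathcal R(a;\mathcal C,\mathcal D_{\mathcal A}),\qquad N'_\nu=\|d\nu/d\mu\|_4 .$$

*(i) For all $t>0$,*

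$$\mathbb P^\nu(\overline J_t-m\ge a)\le 2^{\min\{1,\,I/(2\lambda)\}}\,N'_\nu\,e^{-tI}. \tag{10}$$

*(ii) If $\phi$ is bounded, then for all $t>0$,*

$$\mathbb P^\nu(\overline J_t-m\ge a)\le e^{\sup\phi-\inf\phi}N_\nu\,e^{-t\mathcal I_{\mathcal A}(a)},\qquad \mathcal I_{\mathcal A}(a)\equiv\mathcal I\Big(a,\Sigma+\frac{\mathcal Aa}{\sqrt q}\Big). \tag{11}$$

*For every $a>0$ this exponent satisfies*

$$\mathcal I_{\mathcal A}(a)>\mathcal R(a;\mathcal C,\mathcal D_{\mathcal A}),\qquad \mathcal I_{\mathcal A}(a)\ge\frac{a^2}{4q\,(1+3\mathcal A/\sqrt\lambda)^2}, \tag{12}$$

*and $\mathcal I_{\mathcal A}(a)=a^2/(4q)-O(a)$ as $a\to\infty$.*

Part (i) has the exponent of Eq. (1) with $\Sigma_\infty$ replaced by $\mathcal A^2$. The gain can be arbitrarily large (App. B).

Part (ii) with $\phi=0$ has the same parameters and prefactor as Eq. (1), and a strictly larger exponent at every deviation. For large $a$ this exponent agrees to leading order with the equilibrium value $a^2/(4q)$. The exponential far tail of Eq. (1) is thus a property of that estimate and not of the currents. (Gaussian decay as such can also be read off from the eigenvalue bound of Ref. [11].)

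*Thermodynamic uncertainty quantification.—* Assume Eq. (9), and let $\widehat J_{n,t}$ be the mean of $\overline J_t$ over $n$ independent paths of length $t>1/(2\lambda)$. With probability at least $1-\alpha$,

$$
|\widehat J_{n,t}-m|\le\sqrt{\frac{2\mathcal C\ell}{n\tau}}+\frac{\mathcal D_{\mathcal A}\,\ell}{n\tau},\qquad \tau=t-\frac1{2\lambda},\quad \ell=\ln\frac{2(N'_\nu)^n}{\alpha}. \tag{13}
$$

For stationary data $N'_\nu=1$, so replacing $\Sigma_\infty$ by $\mathcal A^2$ costs at most half a relaxation time per path. Since $\mathcal C\le2q(1+\mathcal A^2/\lambda)$, an error bar then follows from $q$, the applied force and a lower bound on the gap.

*Conclusion.—* For diffusions with a spectral gap and finite mean dissipation, we found the optimal exponent for current deviations on paths whose entropy production rate stays below a given level. Under bounded driving this yields unconditional tail bounds that do not involve the peak dissipation rate.

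We claim optimality for Theorem 1 but not for Theorem 3. References [11,12] also give refined constants built from further information, such as $\mathrm{Var}_\mu(v_{\rm s}\cdot U)$ or $\langle|U|^2\rangle$, and these can be sharper for particular models. Underdamped and jump dynamics are not treated here.

## End Matter

*Appendix A: Proof strategy.—* We start from the symmetrized Feynman–Kac bound, introduced by Wu [4] and established for currents in Ref. [11]. We apply it to the field $kU-cH$ instead of $kU$. The effective potential becomes

$$k^2|U|^2+k(1-2c)(U,H)-c(1-c)|H|^2,$$

which is bounded above however large the local dissipation is.

A three-term decomposition, Eq. (S3), then reduces the variational problem to one scalar. It refines the factorization of $f^2-1$ used in transport-information inequalities [17].

The decomposition is saturated by test functions with two values, a phenomenon familiar from Hoeffding bounds for Markov chains [18]. We realize these by Taylor dispersion [19] in a shear flow with two lanes.

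For Theorem 3 we use that adding a gradient to the observable changes a current only by a boundary term, a freedom that also appears in Ref. [10]. Although $\phi$ need not be globally Lipschitz, stationarity gives a weighted gradient estimate. This suffices to control the boundary term by the iteration of Aida and Stroock [20].

*Appendix B: A ring with a narrow barrier.—* Take the unit ring $|x|\le1/2$, with $D=U=1$ and a fixed force $\mathcal A>0$. For small $\epsilon>0$, let $p$ be smooth, even and nondecreasing in $|x|$, with $p(0)=\epsilon$ and $p=1$ for $|x|\ge\epsilon$. Put

$$b=(\ln p)'+v_{\rm s},\qquad v_{\rm s}=\frac{\mathcal A}{p\int dx/p}.$$

Then $p_{\rm s}\propto p$. Since $\int b\,dx=\mathcal A$, we have $b=\mathcal A-V'$ for a periodic potential $V$.

Because $\int dx/p\le3$, we get $v_{\rm s}(0)\ge\mathcal A/(3\epsilon)$, whereas $|m|\le\sqrt\Sigma\le\mathcal A$. The test function $\cos2\pi x$ shows that the gap stays bounded as $\epsilon\to0$. Thus $\mathcal D\to\infty$. The finer scale $\|v_{\rm s}U-m\|_\infty/\lambda$ of Refs. [11,12] diverges too. Since $\mathcal R(a;\mathcal C,\mathcal D)\le a/\mathcal D$, the corresponding exponents tend to zero for every $a$.

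Now cut the ring at $x=0$ and apply Eq. (S9). By monotonicity, the stationary mass between $0$ and $x$ is at most $|x|p_{\rm s}(x)$. The inverse gap is therefore at most $2\int_0^{1/2}x\,dx=1/4$. Theorem 3 gives, uniformly in $\epsilon$,

$$\mathbb P^\mu(\overline J_t-m\ge a)\le2\exp\big[-t\,\mathcal R(a;\,2+\mathcal A^2/2,\,\mathcal A/2)\big].$$

## Supplemental Material

By rescaling $U$ and $a$, we take $q=1$ throughout.

### S1. Feynman–Kac bound for measurable fields

For a locally bounded measurable function $\Phi$ let

$$\Lambda(\Phi)=\sup\big\{\langle\Phi f^2\rangle-\mathcal E(f):\ f\text{ smooth with compact support},\ \langle f^2\rangle=1\big\}.$$

On a compact state space the support condition is void. The following lemma extends Proposition 3.4 of Ref. [11] to our setting, by the same symmetrization.

**Lemma 1.** *The map $G\mapsto J_t(G)$ extends linearly from $C^1$ fields to $L^2_{\rm loc}$, continuously in $\mathbb P^\mu$-probability. For locally Lipschitz $\psi$, $J_t(\nabla\psi)=\psi(X_t)-\psi(X_0)$. For locally bounded measurable $G$ and $\psi_0,\psi_1\ge0$,*

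$$\mathbb E^\mu\big[\psi_0(X_0)\,e^{J_t(G)}\,\psi_1(X_t)\big]\le\|\psi_0\|_2\|\psi_1\|_2\,e^{t\Lambda(v_{\rm s}\cdot G+|G|^2)}. \tag{S1}$$

*Proof.* Let $G$ be $C^1$, let $\Phi$ be locally bounded, and put

$$Y_t(G)=J_t(G)-\int_0^t(v_{\rm s}\cdot G+|G|^2)(X_s)\,ds .$$

On $\mathbb R^d$, kill the process when it leaves a large ball. By the Girsanov and Feynman–Kac formulas, the semigroup with weight $\exp[Y_t(G)+\int_0^t\Phi(X_s)ds]$ has the generator

$$f\mapsto p_{\rm s}^{-1}(\nabla+G)\cdot\big[p_{\rm s}D(\nabla+G)f\big]+v_{\rm s}\cdot\nabla f+(\Phi-|G|^2)f .$$

The boundary condition is $f=0$ on the sphere. On a reflecting boundary with normal $\hat n$ it is $\hat n\cdot D(\nabla+G)f=0$ [21].

Integrating by parts and using $\langle fv_{\rm s}\cdot\nabla f\rangle=0$, the quadratic form of this generator is

$$-\langle(\nabla f-Gf,\nabla f+Gf)\rangle+\langle(\Phi-|G|^2)f^2\rangle=\langle\Phi f^2\rangle-\mathcal E(f)\le\Lambda(\Phi)\|f\|_2^2 .$$

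The semigroup therefore has norm at most $e^{t\Lambda(\Phi)}$ on $L^2(\mu)$. Cauchy–Schwarz and monotone convergence in the radius of the ball give

$$\mathbb E^\mu\Big[\psi_0(X_0)\,e^{Y_t(G)+\int_0^t\Phi(X_s)ds}\,\psi_1(X_t)\Big]\le\|\psi_0\|_2\|\psi_1\|_2\,e^{t\Lambda(\Phi)}. \tag{S2}$$

In particular, $\mathbb E^\mu e^{Y_t(\theta G)}\le1$ for all real $\theta$.

Suppose that $C^1$ fields $G_n$ tend to zero in $L^2_{\rm loc}$. By stationarity and nonexplosion, the time integrals in $Y_t(\pm\theta G_n)$ tend to zero in probability. Markov's inequality then gives

$$\limsup_n\mathbb P^\mu(|J_t(G_n)|>\epsilon)\le2e^{-\theta\epsilon}\quad\text{for all }\theta,\epsilon>0.$$

Hence $J_t(G_n)\to0$ in probability, which gives the extension. The formula for gradients follows by smooth approximation of $\psi$.

With $\Phi$ held fixed, Fatou's lemma extends Eq. (S2) to all $G\in L^2_{\rm loc}$. For locally bounded $G$ we may then choose $\Phi=v_{\rm s}\cdot G+|G|^2$, which gives Eq. (S1). ∎

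### S2. Proof of the joint concentration inequality

#### A. Bound on the generating function

Let $G$ vanish outside $O$ and satisfy $|G|\le\xi$. Put $K=G-cH$. The potential associated with $K$ in Eq. (S1) is $\Phi=(H,K)+|K|^2$. Substituting $G=K+cH$, one checks that

$$\Phi=(G,H+2K)-c|H+K|^2-(1-c)|K|^2 .$$

For all real numbers $f$ and $\gamma$ we also have the identity

$$f^2(H+2K)-H=(f-\gamma)\,f(H+K)+(f+\gamma)\,fK+(\gamma f-1)\,H. \tag{S3}$$

Combining the two,

$$
\begin{aligned}
\Phi f^2-(G,H)-\beta|H|^2
={}&(f-\gamma)\big(G,f(H+K)\big)-c|f(H+K)|^2\\
&+(f+\gamma)(G,fK)-(1-c)|fK|^2\\
&+(\gamma f-1)(G,H)-\beta|H|^2\\
\le{}&\frac{\xi^2}{4}\Big[\frac{(f-\gamma)^2}{c}+\frac{(f+\gamma)^2}{1-c}+\frac{(\gamma f-1)^2}{\beta}\Big].
\end{aligned}
$$

The inequality comes from completing the square in each of the three lines.

Now let $f$ be a test function with $\langle f^2\rangle=1$, and keep $\gamma$ constant. Put

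$$\kappa=\langle f\rangle,\qquad y=1-\kappa^2=\mathrm{Var}_\mu(f),\qquad d_\pm=\sqrt{1\pm2\gamma\kappa+\gamma^2}.$$

Then $\langle(f-\gamma)^2\rangle=\langle(\gamma f-1)^2\rangle=d_-^2$ and $\langle(f+\gamma)^2\rangle=d_+^2$. With $M_\pm=1/c+1/\beta\pm1/(1-c)$, the average of the square bracket is $M_+(1+\gamma^2)-2M_-\gamma\kappa$. Therefore

$$\min_\gamma\frac{\xi^2}{4}\Big[\frac{d_-^2}{c}+\frac{d_+^2}{1-c}+\frac{d_-^2}{\beta}\Big]=\frac{\xi^2}{4}\Big[M_+-\kappa^2\frac{M_-^2}{M_+}\Big]=(1-y)\Psi_0+y\Psi_1. \tag{S4}$$

The last step uses $\Psi_1=\xi^2M_+/4$ and $\Psi_0=\xi^2(M_+^2-M_-^2)/(4M_+)$, which agree with Eq. (4).

By Eq. (3), $\mathcal E(f)\ge\lambda y$. Hence

$$\langle\Phi f^2\rangle-\mathcal E(f)\le\langle(G,H)\rangle+\beta\Sigma+(1-y)\Psi_0+y(\Psi_1-\lambda)\le\langle v_{\rm s}\cdot G\rangle+\Psi .$$

Lemma 1 now yields

$$\mathbb E^\mu\big[\psi_0(X_0)\,e^{J_t(G)-cJ_t(H)}\,\psi_1(X_t)\big]\le\|\psi_0\|_2\|\psi_1\|_2\,e^{t[\langle v_{\rm s}\cdot G\rangle+\Psi(\xi,c,\beta)]}. \tag{S5}$$

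The choice $G=kU$, $\psi_0=d\nu/d\mu$, $\psi_1=1$ proves Eq. (6). Markov's inequality and optimization over the parameters prove Eq. (2).

#### B. Explicit exponents

Fix $I>0$ and let $u=\sqrt{\Sigma/(\sigma+I)}$, so that

$$B=uI+(1+u)\sigma+(1+1/u)\Sigma .$$

For $z>0$ choose

$$\zeta=\min\Big\{\frac{z^2}{4\lambda},\frac12\Big\},\quad \omega=\frac1{1+\zeta u},\quad \xi=\omega z,\quad c=\omega\zeta(1+u),\quad \beta=\frac cu. \tag{S6}$$

Then $1/c+1/\beta=1/(\omega\zeta)$ and $1-c=\omega(1-\zeta)>0$. It follows that

$$\Psi_0=\omega z^2,\qquad \Psi_1-\Psi_0=\omega z^2\frac{(1-2\zeta)^2}{4\zeta(1-\zeta)}\le\lambda .$$

For the inequality, the difference vanishes if $\zeta=1/2$. Otherwise $z^2=4\lambda\zeta$, and we use $\omega\le1$ and $(1-2\zeta)^2\le1-\zeta$.

Thus $\Psi=\beta\Sigma+\omega z^2$, and

$$\xi a-c\sigma-\Psi-I=\omega\,\big[za-z^2-\zeta B-I\big]. \tag{S7}$$

For $z=2I/a$ the bracket is at least $(I/a^2)(a^2-4I-BI/\lambda)$. For $z=a/2$ it is at least $(a^2-4I-2B)/4$. This proves the criterion (7).

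Finally, let $a=\sqrt{2\mathcal C_\sigma I}+\mathcal D_0I$. Since $\mathcal C_\sigma\ge2$,

$$a^2\ge2\mathcal C_\sigma I+4\mathcal D_0I^{3/2}=4I+\frac I\lambda\Big[(\sqrt\sigma+\sqrt\Sigma)^2+2\sqrt{\Sigma I}\Big]\ge4I+\frac{BI}{\lambda}.$$

The criterion applies and gives the bound with the constants (8). This completes the proof of Theorem 1. ∎

### S3. Proof of optimality

#### A. Minimax reduction

For $y\in[0,1]$ let

$$L(\xi,c,\beta;y)=\xi a-c\sigma-\beta\Sigma-(1-y)\Psi_0-y\Psi_1+\lambda y,\qquad T(y)=\sup_{\xi,c,\beta}L .$$

Then $\mathcal I=\sup_{\xi,c,\beta}\min_yL$.

The function $\Psi_0=\xi^2/[1-c^2/(c+\beta)]$ is a square divided by a positive concave function. The function $\Psi_1$ is a sum of three such terms. Both are therefore jointly convex, so $L$ is concave in $(\xi,c,\beta)$ and affine in $y$.

For a continuous concave–convex function on a product of convex sets, one of them compact, supremum and infimum commute [22]. Hence $\mathcal I=\min_yT(y)$.

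Letting $\xi=0$ and $c,\beta\to0$ gives $T(y)\ge\lambda y$. Since $\Psi_1\ge\Psi_0\ge\xi^2$, we also have $T(y)\le\lambda y+a^2/4$. Thus $T$ is finite, convex and lower semicontinuous on $[0,1]$, and hence continuous. We can therefore choose $y\in(0,1)$ and $\eta>0$ with

$$T(y)<\lambda y+\eta^2=\mathcal I+\varepsilon/2 .$$

Put $\kappa=\sqrt{1-y}$, define $d_\pm>0$ as before, and let

$$\Delta(\gamma)=d_-\big(\sqrt{\sigma+\eta^2}+\sqrt\Sigma\big)+d_+\eta .$$

We claim that $\Delta(\gamma)>a$ for every real $\gamma$. Given $\gamma$, determine $\xi>0$, $c$ and $\beta$ by

$$c=\frac{\xi d_-}{2\sqrt{\sigma+\eta^2}},\qquad 1-c=\frac{\xi d_+}{2\eta},\qquad \beta=\frac{\xi d_-}{2\sqrt\Sigma}.$$

Then both $c\sigma+\beta\Sigma+\eta^2$ and the expression minimized in Eq. (S4) equal $\xi\Delta(\gamma)/2$. Consequently

$$T(y)\ge\lambda y+\eta^2+\xi\,[a-\Delta(\gamma)],$$

which proves the claim.

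The function $\Delta$ attains its minimum. We may therefore replace $\sigma$ and $\Sigma$ in its definition by slightly smaller positive numbers $\sigma'$ and $\Sigma'$, and still have $\min\Delta>a$. We do so from now on.

#### B. Extremal two-state data

Let $\gamma$ minimize $\Delta$, and put

$$\alpha_1=\frac{\sqrt{\sigma'+\eta^2}}{d_-},\qquad \alpha_2=\frac{\eta}{d_+},\qquad \alpha_3=\frac{\sqrt{\Sigma'}}{d_-}.$$

The condition $\Delta'(\gamma)=0$ reads $\gamma(\alpha_1+\alpha_2+\alpha_3)=\kappa(\alpha_1-\alpha_2+\alpha_3)$. Consider the polynomial

$$\pi(f)=\kappa\alpha_3f^2-(\alpha_1+\alpha_2+\alpha_3)f+\kappa(\alpha_1+\alpha_2).$$

It satisfies $\pi(0)>0$ and $\pi(\kappa)=-\alpha_3\kappa y<0$. So it has two roots with $0<f_1<\kappa<f_2$.

Give these roots the probabilities $\mu_1,\mu_2>0$ for which $\langle f\rangle=\kappa$, where brackets now denote two-state averages. Then $\langle\pi(f)\rangle=0$ gives $\langle f^2\rangle=1$, and so $\mu_1\mu_2(f_2-f_1)^2=y$.

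On the two states define

$$v=\alpha_3(\gamma f-1),\qquad g=\alpha_2(f+\gamma)/f .$$

The condition on $\gamma$ gives

$$f(v+g)-\alpha_1(f-\gamma)=(\gamma/\kappa)\,\pi(f)=0.$$

In particular $\langle f^2(v+g)^2\rangle=\alpha_1^2d_-^2=\sigma'+\eta^2$. Using $v(v+2g)=(v+g)^2-g^2$, and Eq. (S3) with $v,g$ in place of $H,K$, we obtain

$$
\begin{gathered}
\langle v^2\rangle=\Sigma'<\Sigma,\qquad \langle f^2g^2\rangle=\eta^2,\qquad \langle f^2v(v+2g)\rangle=\sigma'<\sigma,\\
\langle f^2(v+2g)-v\rangle=(\alpha_1+\alpha_3)d_-^2+\alpha_2d_+^2=\Delta(\gamma)>a .
\end{gathered} \tag{S8}
$$

#### C. Realization by a shear flow

Let $\varrho$ be a positive density on an interval, with distribution function $\Gamma$. Write a function $\psi$ as a constant plus an integral of step functions weighted by $\psi'$. The Minkowski and Cauchy–Schwarz inequalities then give

$$\mathrm{Var}_\varrho(\psi)\le\Big(\int|\psi'|\sqrt{\Gamma(1-\Gamma)}\Big)^2\le\int\varrho\,\psi'^2\ \int\frac{\Gamma(1-\Gamma)}{\varrho}. \tag{S9}$$

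Fix $\lambda'\in(\lambda,\lambda+\varepsilon/2)$. For small $\delta>0$, let $\chi$ be a smooth probability density on $[0,1]$ supported within distance $\delta$ of $\mu_1$. Define

$$w(s)^2=\delta+\frac{\chi(s)}{\lambda'\mu_1\mu_2},\qquad x_1(s)=\int_0^sw,\qquad \varrho(x_1(s))=\frac1{w(s)}.$$

Under the density $\varrho$, the variable $s$ is uniform on $[0,1]$. By Eq. (S9), the inverse gap of $\varrho$ is at most $\int_0^1s(1-s)w^2ds$. This tends to $1/\lambda'$ as $\delta\to0$, so the gap exceeds $\lambda$ for small $\delta$.

Extend $f$ to the smooth positive function $f_1+(f_2-f_1)\int_0^s\chi$, and extend $v$ and $g$ in the same way. As $\delta\to0$, the $\varrho$-averages in Eq. (S8) converge to their two-state values, and $\langle f^2\rangle\to1$. Moreover,

$$\mathcal E(f)=(f_2-f_1)^2\int_0^1\frac{\chi^2}{w^2}\,ds\le\lambda'\mu_1\mu_2(f_2-f_1)^2=\lambda'y .$$

Let $x_1$ be reflected at the ends of its interval, and let $x_2$ live on a circle so short that its gap exceeds $\lambda$. Take the unit diffusion matrix and

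$$b=\big(\partial_1\ln\varrho,\ v(x_1)\big),\qquad U=(0,1).$$

Then $p_{\rm s}\propto\varrho(x_1)$ and $v_{\rm s}=(0,v)$. The gap of a product measure is the smaller of the two gaps, so it exceeds $\lambda$. The mean dissipation rate $\langle v^2\rangle$ is below $\Sigma$ for small $\delta$, and $m=\langle v\rangle$.

Let $\mathbb P'$ be the law of the diffusion with drift $b+2(\partial_1\ln f,\ g)$, started from $\mu$. Its invariant density is proportional to $f^2\varrho$. Girsanov's formula, the ergodic theorem and the law of large numbers for martingales give, $\mathbb P'$-almost surely,

$$
\overline J_t\to\frac{\langle f^2(v+2g)\rangle}{\langle f^2\rangle},\qquad
\overline S_t\to\frac{\langle f^2v(v+2g)\rangle}{\langle f^2\rangle},\qquad
\frac1t\ln\frac{d\mathbb P'}{d\mathbb P^\mu}\Big|_{[0,t]}\to\frac{\mathcal E(f)+\langle f^2g^2\rangle}{\langle f^2\rangle}.
$$

For small $\delta$, Eq. (S8) shows that the first limit exceeds $m+a$ and the second is below $\sigma$. The third is below $\mathcal I+\varepsilon$, because $\lambda'y+\eta^2<\mathcal I+\varepsilon$.

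With $\mathbb P'$-probability tending to one, the event in Theorem 2 therefore occurs and the likelihood ratio is at most $e^{t(\mathcal I+\varepsilon)}$. The $\mathbb P^\mu$-probability of the event is thus at least $(1-o(1))e^{-t(\mathcal I+\varepsilon)}$.

For the last assertion, take $y=a^2/\sigma\le1$. Since $\Psi_0\ge0$ and $\Psi_1\ge\xi^2/(4c)$,

$$L\le\lambda y+\xi a-c\sigma-\frac{y\xi^2}{4c}\le\lambda y+\xi\,(a-\sqrt{y\sigma})=\frac{\lambda a^2}{\sigma}.$$

This completes the proof of Theorem 2. ∎

### S4. Proof of the affinity concentration inequality

#### A. The boundary term

**Lemma 2.** *Under Eq. (9), $\langle v_{\rm s}\cdot F\rangle=\Sigma\le\mathcal A^2$. If $s^2\mathcal A^2\le2\lambda$, then*

$$\langle e^{s\phi}\rangle\langle e^{-s\phi}\rangle\le4^{\,s^2\mathcal A^2/\lambda}.$$

*Proof.* The field $\nabla\phi=H-F$ is square integrable and vanishes outside $O$. Let $\phi_n$ be $\phi$ truncated to $[-n,n]$, and let $\psi$ be any smooth function of $\phi_n$.

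Under $\mathbb P^\mu$, the variable $J_t(\nabla\psi)=\psi(X_t)-\psi(X_0)$ has mean zero. Jensen's inequality applied to $\mathbb E^\mu e^{Y_t(\theta\nabla\psi)}\le1$ gives $-\theta\langle(H,\nabla\psi)\rangle\le\theta^2\mathcal E(\psi)$ for all real $\theta$. Therefore

$$\langle(H,\nabla\psi)\rangle=0 .$$

Taking $\psi=\phi_n$ and letting $n\to\infty$ gives $\Sigma=\langle(H,F)\rangle\le\mathcal A\sqrt\Sigma$. This is the first claim.

Taking $\psi=e^{s\phi_n}$ with $s\neq0$ gives

$$\langle e^{s\phi_n}|\nabla\phi_n|^2\rangle=-\langle e^{s\phi_n}(F,\nabla\phi_n)\rangle .$$

By Cauchy–Schwarz, $\langle e^{s\phi_n}|\nabla\phi_n|^2\rangle\le\mathcal A^2\langle e^{s\phi_n}\rangle$.

We now iterate as in Ref. [20]. Put $\vartheta=s^2\mathcal A^2/(4\lambda)\le1/2$. Equation (3) for $e^{s\phi_n/2}$ yields $(1-\vartheta)\langle e^{s\phi_n}\rangle\le\langle e^{s\phi_n/2}\rangle^2$. Repeating this with $s/2,s/4,\dots$ gives

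$$\ln\langle e^{s\phi_n}\rangle\le s\langle\phi_n\rangle+P(\vartheta),\qquad P(\vartheta)=-\sum_{j\ge0}2^j\ln(1-4^{-j}\vartheta).$$

The function $P$ is convex with $P(0)=0$, and

$$P(1/2)\le\ln2+\tfrac87\sum_{j\ge1}2^{-j-1}=\ln2+\tfrac47<\ln4 .$$

Hence $P(\vartheta)\le2\vartheta\ln4$. Add the estimates for $s$ and $-s$, and let $n\to\infty$ using Fatou's lemma. ∎

#### B. Eliminating the entropy production

Put $\sigma=\Sigma+\mathcal Aa$, and take any parameters with $\xi a-c\sigma-\Psi>0$. Since $\Psi\ge0$, the number $k=\xi-c\mathcal A$ is positive.

The field $G=kU+cF$ vanishes outside $O$ and satisfies $|G|\le\xi$. By Lemma 2, $\langle v_{\rm s}\cdot G\rangle=km+c\Sigma$. By Eq. (9) and Lemma 1,

$$kJ_t(U)=J_t(G)-cJ_t(H)+c\phi(X_t)-c\phi(X_0).$$

Apply Eq. (S5) with $\psi_0=e^{-c\phi}d\nu/d\mu$ and $\psi_1=e^{c\phi}$. This gives

$$
\mathbb E^\nu e^{kt(\overline J_t-m-a)}\le Z_c\,e^{-t[\xi a-c\sigma-\Psi]},\qquad Z_c=\Big\|e^{-c\phi}\frac{d\nu}{d\mu}\Big\|_2\,\|e^{c\phi}\|_2 . \tag{S10}
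$$

The left side bounds $\mathbb P^\nu(\overline J_t-m\ge a)$. For bounded $\phi$ we have $Z_c\le e^{\sup\phi-\inf\phi}N_\nu$, and optimizing proves Eq. (11).

#### C. Comparison of exponents

With $\sigma=\Sigma+\mathcal Aa$ and $\Sigma\le\mathcal A^2$, the quantity $B$ of Eq. (7) satisfies

$$B\le2(\sigma+\Sigma)+2\sqrt{\Sigma I}\le4\Sigma+2\mathcal Aa+2\mathcal A\sqrt I. \tag{S11}$$

First let $I=\mathcal R(a;\mathcal C,\mathcal D_{\mathcal A})$. This means

$$a=a_0+a_1,\qquad a_0=2\sqrt{I(1+\Sigma/\lambda)},\qquad a_1=2\mathcal AI/\lambda .$$

Using Eq. (S11) and $2\sqrt I\le a_0$,

$$4I+\frac{BI}{\lambda}\le a_0^2+a_1\Big(a+\frac{a_0}{2}\Big)<a_0^2+a_1(a+a_0)=a^2 .$$

By Eq. (S7), the parameters (S6) with $z=2I/a$ therefore satisfy

$$\xi a-c\sigma-\Psi>I. \tag{S12}$$

This proves the first inequality in Eq. (12).

For the remaining claims in (ii), consider any $I\le a^2/4$. Then Eq. (S11) gives $B\le4\mathcal A^2+3\mathcal Aa$.

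Put $\rho=\mathcal A/\sqrt\lambda$ and $I=a^2/[4(1+3\rho)^2]$. The minimum in Eq. (7) is at most $I/\lambda$ and also at most $\sqrt{2I/\lambda}$. The right side of Eq. (7) is thus at most

$$4I+\frac{4\mathcal A^2I}{\lambda}+3\mathcal Aa\sqrt{\frac{2I}{\lambda}}=4I\Big[1+\rho^2+\frac{3}{\sqrt2}\rho(1+3\rho)\Big]\le a^2 .$$

This proves the second inequality in Eq. (12).

Bounding the minimum by $2$ instead gives $\mathcal I_{\mathcal A}(a)\ge(a^2-6\mathcal Aa-8\mathcal A^2)/4$. Conversely, $\Psi\ge\xi^2$ gives $\mathcal I_{\mathcal A}(a)\le a^2/4$. This completes part (ii).

#### D. The prefactor for unbounded $\phi$

Return to $I=\mathcal R(a;\mathcal C,\mathcal D_{\mathcal A})$ and the parameters of Eq. (S12). Since $a_0^2\ge4I\Sigma/\lambda=2\Sigma a_1/\mathcal A$ and $\sigma\ge\mathcal Aa_1$,

$$u^2=\frac{\Sigma}{\sigma+I}\le\frac{\Sigma}{\mathcal Aa_1}\le\frac{a_0^2}{a_1^2}.$$

Thus $(1+u)a_1\le a$. Because $z=2I/a=\lambda a_1/(\mathcal Aa)$, we obtain

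$$(1+u)z\le\lambda/\mathcal A,\qquad z\le2I/a_0\le\sqrt I .$$

Now $c\le\zeta(1+u)$, and $\zeta$ is at most both $z/\sqrt{8\lambda}$ and $z^2/(4\lambda)$. Hence

$$c\mathcal A\le\min\Big\{\sqrt{\frac\lambda8},\ \frac{\sqrt I}{4}\Big\}.$$

Lemma 2 therefore applies with $s=4c$. By Hölder's inequality,

$$Z_c\le N'_\nu\big(\langle e^{4c\phi}\rangle\langle e^{-4c\phi}\rangle\big)^{1/4}\le N'_\nu\,2^{\,8c^2\mathcal A^2/\lambda}\le N'_\nu\,2^{\min\{1,\,I/(2\lambda)\}}. \tag{S13}$$

Equations (S10), (S12) and (S13) prove Eq. (10). This completes the proof of Theorem 3. ∎

### S5. Proof of the uncertainty bound

The expectation in Eq. (S10) factorizes over independent paths. Equation (S13) gives $Z_c\le N'_\nu e^{I/(2\lambda)}$. Using Eq. (S12) for both $U$ and $-U$, we find

$$\mathbb P^\nu\big(|\widehat J_{n,t}-m|\ge a\big)\le2(N'_\nu)^n\exp\big[-n\tau\,\mathcal R(a;\mathcal C,\mathcal D_{\mathcal A})\big].$$

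The right side equals $\alpha$ when $\mathcal R=\ell/(n\tau)$. Solving for $a$ gives Eq. (13). ∎
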